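# The Memory Cost of Logarithmic Regret for Second-Order Surrogate Losses in Online AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order surrogate losses reduce online AUC optimization to the means and covariance matrices of the two classes. Luo, Cheng and Zhang (2025) obtained $O(\ln T)$ regret for a hinge-based surrogate $\psi_M$ by storing $O(p^2)$ numbers in dimension $p$, and raised the prospect of linear memory. We show that their guarantee is impossible with much less. Every learner with $O(\ln T)$ regret for $\psi_M$ needs $\Omega(p\min\{p,T/\ln T\})$ bits, even when the labels alternate and the classes are separated by a constant margin. The square-based surrogate $\psi_S$ depends on the same statistics but behaves very differently. On streams with imbalance ratio $\rho$, logarithmic regret takes $p\min\{p,\sqrt\rho,T^{1/3}\}$ bits, up to a logarithmic factor. In particular, $O(p)$ numbers suffice on adversarial streams of bounded imbalance. One deterministic algorithm matches the lower bounds for both losses.

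**Keywords:** AUC maximization, online learning, second-order surrogate loss, memory lower bound, class imbalance

## 1 Introduction

The area under the ROC curve (AUC) is a standard measure of performance on imbalanced data. It is defined through pairs of instances, so the loss of an online learner in each round depends on the whole past. How much of the past must be remembered is therefore a basic issue.

Early methods keep a buffer of instances (Zhao et al., 2011; Kar et al., 2013). For the pairwise square loss, Gao et al. (2013) replaced the buffer by class means and covariance matrices. Ying et al. (2016) then removed the matrices for independent and identically distributed (i.i.d.) data.

Luo et al. (2025) extended the moment approach to the hinge loss. Their surrogate $\psi_M$ bounds the average pairwise hinge loss in terms of the mean and variance of the margins. With regularization parameter $\lambda$, their algorithm OAUC-M has regret at most $18(1+\ln T)/\lambda$ on every stream in the unit ball. The guarantee uses two $p\times p$ matrices, and its kernel version uses an unbounded buffer. The authors single out the covariance storage as a limitation. They suggest that a saddle point reformulation might remove it in the stochastic setting, as it did for the square loss.

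This leads to the question studied here: how much memory does logarithmic regret require for each of the two second-order surrogates? Our contributions are as follows.

1. For $\psi_M$, a learner with $kp/300$ bits has regret $\Omega(T/(\lambda k))-O(\ln T/\lambda)$, for all $1/\lambda\le k\le\min\{p,T\}/4$. This holds for randomized learners with unlimited computation, on balanced and separable streams. Up to logarithmic factors, logarithmic regret costs as much as storing the covariance matrices or the entire stream.

2. For $\psi_S$, there is a threshold at
$$\ell^\star=\min\Big\{p,\ \frac{\sqrt\rho}{\lambda},\ \Big(\frac{T}{\lambda^2}\Big)^{1/3}\Big\}.\tag{1}$$
For $1/\lambda\le k\le\ell^\star/23$, a learner with $kp/300$ bits has regret $\Omega(T/(\lambda k)^2)$. With $O(p\ell^\star)$ stored numbers, the regret drops to $O(\ln T/\lambda^2)$.

3. We give a deterministic sketching algorithm that attains this threshold. It also matches both regret lower bounds on the classes of streams for which they are proved, up to a logarithmic factor in memory.

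Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 presents the algorithm. Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Online AUC Optimization with Bounded Memory

We use the protocol of Luo et al. (2025). In round $t=1,\dots,T$ the learner chooses $w_t\in\mathbb R^p$. It then receives $(x_t,y_t)$, with $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$.

Let $S_t$ consist of the earlier instances with label $-y_t$. Denote its size, mean and covariance matrix by $N_t$, $\bar x_t$ and $\Sigma_t$, all zero if $S_t$ is empty. With $z_t=y_t(x_t-\bar x_t)$, the loss is
$$L_t(w)=\frac\lambda2\|w\|^2+\Psi_t(w),\qquad \Psi_t(w)=\psi(w^\top z_t,\ w^\top\Sigma_tw),$$
where $\psi$ is one of
$$\psi_S(\mu,\sigma^2)=(1-\mu)^2+\sigma^2,\qquad \psi_M(\mu,\sigma^2)=\frac12\Big(1-\mu+\sqrt{(1-\mu)^2+\sigma^2}\Big).$$
The first is exactly the average pairwise square loss. The second is the mean–variance bound of Scarf (1958) applied to the hinge loss. The regret is
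$$\mathrm{Regret}_T=\sum_{t=1}^TL_t(w_t)-\min_{w\in\mathbb R^p}\sum_{t=1}^TL_t(w).$$

A *learner with $\mathcal M$ bits* carries a state in $\{0,1\}^{\mathcal M}$ from one round to the next. Its classifier $w_t$ is any measurable function of $t$, the state and a random seed. Its next state is any measurable function of these and $(x_t,y_t)$. The seed is not counted as memory, and the learner knows all problem parameters.

For $\rho\ge1$, a stream is *$\rho$-balanced* if
$$|\{i\le t:y_i=y_t\}|\le\rho N_t\qquad\text{whenever }N_t\ge1.$$
Thus $\rho$ bounds the running imbalance ratio. Alternating labels are $2$-balanced, and every stream is $T$-balanced.

**Related Works.** For the square loss, Gao et al. (2013) remark that full covariance matrices permit logarithmic regret. Their bound for random low-rank matrices has an additional term proportional to the cumulative optimal loss. The all-pairs regret bound of Kar et al. (2013) for a buffer of size $\ell$ has a term of order $T/\sqrt\ell$. The guarantees of the linear-memory methods of Ying et al. (2016) and Lei and Ying (2021) assume i.i.d. data.

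Our algorithm uses the Frequent Directions sketch (Liberty, 2013; Ghashami et al., 2016). Shi and Phillips (2021) showed that a sketch with $\ell$ rows solves ridge regression with relative parameter error $O(1/(\lambda\ell))$. Here that accuracy corresponds to a regret term $T/(\lambda\ell)^2$, which becomes logarithmic only when $\ell$ is about $\sqrt T$. We remove the term entirely once $\ell\ge40\ell^\star$. To do so we retain old gradients of the discarded part of the covariance, in the spirit of aggregated gradient methods (Le Roux et al., 2012).

The closest lower bounds are those of Dagan et al. (2019). By hiding a random subspace in the stream, they show that $\Omega(p^2)$ bits are needed for linear regression, and for finding a separator when the margin is of order $p^{-1/2}$. Andoni et al. (2020) prove an $\Omega(\varepsilon^{-1/2})$ space bound for solving a regularized SVM to accuracy $\varepsilon$.

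We also hide a random subspace, but our margin does not depend on $p$. Moreover, those results concern a final output and do not by themselves bound regret. An online learner can outperform the fixed comparator early and spend the gain later. The threshold (1) comes from exactly this effect.

**Notations.** Throughout, $0<\lambda\le1$. Norms are Euclidean norms for vectors and operator norms for matrices. We write $e$ for the first coordinate vector and $\sigma_t(w)=\sqrt{w^\top\Sigma_tw}$.

## 3 Memory Lower Bounds for Second-Order Surrogate Losses

Both constructions use a uniformly random orthonormal system $h_1,\xi_1,\dots,h_k,\xi_k$ in $e^\perp$, and an independent index $J$ uniform on $\{1,\dots,k\}$. In a first phase, the data vary along the directions $h_j+\xi_j$. In a second phase, the classes move apart along $h_J$. The best classifier follows this movement and uses $-\xi_J$ to offset the resulting variance. A learner with little memory no longer knows $\xi_J$.

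We bound the regret in expectation over a random stream, which gives the same bound for some fixed stream. We may assume $\mathbb E\|w_t\|^2<\infty$, since otherwise the expected regret is infinite.

### 3.1 Lower Bound for the Square-Based Surrogate

**Theorem 1 (Lower Bound for $\psi_S$).** *Let $k$ be an integer with $1/\lambda\le k\le\ell^\star/23$. For every learner with at most $kp/300$ bits, there is a $\rho$-balanced stream on which*
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{T}{40\lambda^2k^2}.$$

Throughout this range of $k$, the bound is at least $13\max\{T/\rho,(T/\lambda^2)^{1/3}\}$. The proof uses the following instance of the standard entropy bound for sub-Gaussian variables (see, for example, Russo and Zou, 2016).

**Lemma 2 (A Forgotten Direction).** *Let $k\le p/4$. Suppose that the orthonormal system, $J$ and a further random variable $U$ are independent. Let $Z$ be a function of the system and $U$ that takes at most $2^{\mathcal M}$ values. Let $\mathcal G$ be the $\sigma$-field generated by $Z,U,J,h_1,\dots,h_k$, and put $m=\|\mathbb E[\xi_J\mid\mathcal G]\|$. Then*
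$$\mathbb E\,m^2\le\frac{3\mathcal M}{kp}.$$

In both applications, $Z$ is the learner's state after the first phase, and $U$ consists of its seed and any random signs in the stream. The second-phase instances depend only on $h_J$. Hence every second-phase classifier is $\mathcal G$-measurable, and $\mathbb E\,m^2\le1/100$.

**Proof of Theorem 1.** Put $\kappa=1/(\lambda k)\le1$, and let $n$ be the least multiple of $2k$ with $n\ge T/\rho$. The assumption on $k$ gives $\rho\ge529/\kappa^2$ and $k\le\kappa^2T/1000$. Therefore
$$n\le T/\rho+2k\le\kappa^2T/250.\tag{2}$$

*The stream.* In the first $2n$ rounds the labels alternate, starting with $-1$. The positive instances are $0$. The negative instances cycle through the $2k$ vectors $\pm(h_j+\xi_j)/\sqrt2$. Every later round has $y_t=+1$ and $x_t=\sqrt{\lambda/2}\,h_J$. The stream is $\rho$-balanced because $\rho\ge2$ and $T\le\rho n$.

For $t>2n$ and $w=\sqrt{2/\lambda}\,v$, the loss is
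$$L_t(w)=\|v\|^2+(1-h_J^\top v)^2+\kappa\sum_{j=1}^k\big((h_j+\xi_j)^\top v\big)^2.\tag{3}$$
Define $f(x)=1/(2+\kappa-\kappa^2x)$ on $[0,1]$. Then $1/3\le f\le1/2$ and $\kappa^2/9\le f'\le\kappa^2/4$.

*The second phase.* Write the learner's vector as $v=\beta h_J+u$ with $u\perp h_J$. The sum in (3) is at least $\beta^2+2\beta\,\xi_J^\top u$. Consequently,
$$\begin{aligned}\mathbb E[L_t(w_t)\mid\mathcal G]&\ge1-2\beta+(2+\kappa)\beta^2+\|u\|^2-2\kappa|\beta|\,m\|u\|\\&\ge1-2\beta+(2+\kappa-\kappa^2m^2)\beta^2\ \ge\ 1-f(m^2).\end{aligned}$$
As comparator take $w^\circ=\sqrt{2/\lambda}\,v^\circ$, where
$$v^\circ=f\Big(\frac1{1+\kappa}\Big)\Big(h_J-\frac{\kappa}{1+\kappa}\xi_J\Big).$$
Substitution in (3) gives $L_t(w^\circ)=1-f(1/(1+\kappa))\le1-f(1/2)$. So each second-phase round contributes expected regret at least
$$f(1/2)-\mathbb Ef(m^2)\ge\kappa^2\Big(\frac1{18}-\frac1{400}\Big)\ge\frac{\kappa^2}{20}.$$

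*The first phase.* We have $\frac\lambda2\|w^\circ\|^2=\|v^\circ\|^2\le5/16$. A negative instance $x_i$ has $(x_i^\top w^\circ)^2\le1/(4\lambda)$ if its index is $J$, and $x_i^\top w^\circ=0$ otherwise. Thus $\mathbb E(x_i^\top w^\circ)^2\le\kappa/4\le1/4$.

For $t\le2n$, the value $\Psi_t(w^\circ)$ is an average of terms $(1+x_i^\top w^\circ)^2$ over negative instances. Hence $\mathbb EL_t(w^\circ)\le9/4+5/16<3$, while $L_t(w_t)\ge0$.

By (2), the expected regret is at least
$$(T-2n)\frac{\kappa^2}{20}-6n\ge\frac{\kappa^2T}{20}-6.1\,n\ge\frac{\kappa^2T}{40}.\qquad\blacksquare$$

### 3.2 Lower Bound for the Hinge-Based Surrogate

The first phase above had to be short, because the comparator loses ground during it. This is why the stream was imbalanced. For $\psi_M$ the two phases can have comparable lengths. The function has a conical point at $(\mu,\sigma)=(1,0)$. Near that point, a direction of variance $1/k$ contributes a gradient of order $1/\sqrt k$, however small the displacement along it.

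**Theorem 3 (Lower Bound for $\psi_M$).** *Let $k$ be an integer with $1/\lambda\le k\le\min\{p,T\}/4$. For every learner with at most $kp/300$ bits, there is a stream with alternating labels on which*
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{T}{6400\,\lambda k}-\frac{4+\ln T}{\lambda}.$$
*On this stream, some $w^\circ$ with $\|w^\circ\|\le1/\sqrt\lambda$ satisfies $y_tx_t^\top w^\circ=1/2$ for every $t$.*

**Proof.** Put
$$n=k\Big\lfloor\frac T{4k}\Big\rfloor,\quad\gamma=\sqrt{2\lambda},\quad\alpha=\frac1{8\sqrt k},\quad K=\frac{\alpha^2}\lambda=\frac1{64\lambda k},\quad\tau=\frac K8,\quad a_j=\frac{h_j+\xi_j}2.$$
Then $T/8\le n\le T/4$, $K\le1/64$ and $\|a_j\|^2=1/2$.

*The stream.* Let $\epsilon_t$ be independent uniform signs, and let $j(t)\in\{1,\dots,k\}$ be congruent to $\lceil t/2\rceil$ modulo $k$. Set $y_t=(-1)^t$ and
$$y_tx_t=\begin{cases}\frac\gamma2e+\epsilon_ta_{j(t)},&t\le2n,\\[2pt]\frac\gamma2e+\alpha h_J-\tau\gamma e,&t>2n.\end{cases}$$
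All instances lie in the unit ball. In the first phase, each class uses each index exactly $n/k$ times.

For $t\ge2$, let $\nu_t$ be the average of $\epsilon_ia_{j(i)}$ over the first-phase members of $S_t$. Then
$$N_t=\lfloor t/2\rfloor,\qquad\nu_t\perp e,\qquad\mathbb E\|\nu_t\|^2=\frac1{2\min\{N_t,n\}}.$$

*The comparator.* Let $w^\circ=e/\gamma+(\tau/\alpha)(h_J-\xi_J)$. This vector is orthogonal to every $a_j$ and to $\alpha h_J-\tau\gamma e$, so $y_tx_t^\top w^\circ=1/2$ for all $t$. It follows that $\Psi_1(w^\circ)=1/2$, and that $\Psi_t(w^\circ)=\psi_M(1,0)=0$ for $t\ge2$. Also $\frac\lambda2\|w^\circ\|^2=\frac14+\frac K{64}\le\frac12$. Therefore
$$\sum_{t=1}^TL_t(w^\circ)=T\Big(\frac14+\frac K{64}\Big)+\frac12.\tag{4}$$
For the learner we use the inequality
$$L_t(w)\ge\frac\lambda2\|w\|^2+\frac12(1-w^\top z_t)+\frac12\sigma_t(w).\tag{5}$$

*The first phase.* For $2\le t\le2n$ we have $z_t=\gamma e+\epsilon_ta_{j(t)}+\nu_t$. The sign $\epsilon_t$ is independent of $(w_t,a_{j(t)},\nu_t)$. Drop the last term of (5), average over $\epsilon_t$, and minimize over $w$. This gives
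$$\mathbb EL_t(w_t)\ge\frac12-\frac{\gamma^2+\mathbb E\|\nu_t\|^2}{8\lambda}=\frac14-\frac1{16\lambda N_t}.\tag{6}$$
The subtracted terms sum to at most $(1+\ln T)/(8\lambda)$.

*The second phase.* For $t>2n$, put $\chi_t=2-n/N_t\in[1,2]$. Then
$$z_t=\gamma(1-\chi_t\tau)e+\chi_t\alpha h_J+\frac n{N_t}\nu_t.$$
Write $w=\beta e+u$ with $u\perp e$. Over the first-phase members of $S_t$, the scores $w^\top x_i$ have variance $\frac1k\sum_j(u^\top a_j)^2-(u^\top\nu_t)^2$. These members form a fraction $n/N_t\ge1/4$ of $S_t$, so $\sigma_t(w)^2$ is at least a quarter of that variance. Since $\chi_t\alpha\le1/(4\sqrt k)$,
$$\sigma_t(w)\ge\frac{|u^\top a_J|}{2\sqrt k}-\frac{|u^\top\nu_t|}2\ge\chi_t\alpha\,u^\top(h_J+\xi_J)-\frac12\|u\|\|\nu_t\|.$$
On substituting into (5), the terms in $h_J$ cancel:
$$\begin{aligned}L_t(w)\ge\frac12&+\Big[\frac\lambda2\beta^2-\frac\gamma2(1-\chi_t\tau)\beta\Big]+\Big[\frac\lambda4\|u\|^2+\frac{\chi_t\alpha}2u^\top\xi_J\Big]\\&+\Big[\frac\lambda4\|u\|^2-\frac34\|u\|\|\nu_t\|\Big].\end{aligned}$$
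Take $w=w_t$, which is $\mathcal G$-measurable, and bound the three brackets in turn.

- The first is at least $-(1-\chi_t\tau)^2/4\ge-(1-\tau)^2/4$.
- Given $\mathcal G$, the second has expectation at least $\frac\lambda4\|u\|^2-\alpha m\|u\|\ge-Km^2$.
- The third is at least $-9\|\nu_t\|^2/(16\lambda)$.

Lemma 2 now yields
$$\mathbb EL_t(w_t)\ge\frac14+\frac K{16}-\frac{K^2}{256}-\frac K{100}-\frac9{32\lambda n}\ge\frac14+0.052K-\frac9{4\lambda T}.\tag{7}$$

The second phase has at least $T/2$ rounds. Combining (4), (6), (7) and $L_1\ge0$, we obtain
$$\mathbb E\,\mathrm{Regret}_T\ge\Big(0.026-\frac1{64}\Big)KT-\frac34-\frac{1+\ln T}{8\lambda}-\frac9{4\lambda}\ge\frac{KT}{100}-\frac{4+\ln T}\lambda.\qquad\blacksquare$$

Theorem 3 also limits the kernel algorithm OKAUC-M of Luo et al. (2025), whose regret bound assumes an infinite buffer. With the linear kernel, a buffer of $N$ support vectors stored with $b$ bits per number occupies $O(Npb)$ bits. Take $p\ge T$ and measure the loss against all earlier instances of the opposite class. Then, for fixed $\lambda$, logarithmic regret requires $Nb=\Omega(T/\ln T)$ under every buffer policy.

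## 4 Online AUC Maximization with an Anchored Sketch

We now show that both lower bounds are tight. The algorithm sketches each covariance matrix. Before a part of the matrix is discarded, its value and gradient are recorded at an *anchor*, which is an average of past classifiers. The resulting error depends on how far the classifier has moved from the anchors, and the regret analysis contains a negative term that offsets this movement.

### 4.1 Online Update of the Statistics

Fix an integer $\ell\ge1$. Each class keeps a count $n$, a mean $\bar x$, an anchor $\bar w$, a positive semidefinite matrix $B$ of rank less than $\ell$, a vector $c$ and a scalar $s$. All start at zero. The matrix $B$ is kept in factored form, so the total storage is $O(p\ell)$ numbers.

> **Algorithm 1: UpdateClass$(x_t,w_t)$**
>
> 1. Set $n\leftarrow n+1$ and $r=\sqrt{(n-1)/n}\,(x_t-\bar x)$.
> 2. Set $\bar x\leftarrow\bar x+(x_t-\bar x)/n$ and $\bar w\leftarrow\bar w+(w_t-\bar w)/n$.
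> 3. Let $B'=B+rr^\top$. If $B'$ has rank $\ell$, let $\delta$ be its least positive eigenvalue. Otherwise let $\delta=0$.
> 4. Let $E$ be $\delta$ times the orthogonal projector onto the range of $B'$.
> 5. Set $B\leftarrow B'-E$, $\ c\leftarrow c+E\bar w$ and $s\leftarrow s+\bar w^\top E\bar w$.

The update of $B$ is Frequent Directions. Let $\delta_i,E_i,\bar w_i$ be the values computed at the $i$-th instance of a class, and let $\Sigma$ be the covariance of its first $n$ instances. The matrices $rr^\top$ sum to $n\Sigma$. Also $\operatorname{tr}E_i=\ell\delta_i$ and $\operatorname{tr}\Sigma\le1$. Therefore
$$n\Sigma=B+\sum_{i\le n}E_i,\qquad0\preceq E_i\preceq\delta_iI,\qquad\sum_{i\le n}\delta_i\le\frac n\ell,\qquad\delta_i=0\ \text{ for }i<\ell.\tag{8}$$
Nothing is discarded if $\ell>\min\{p,T\}$.

### 4.2 Update of the Classifier

Let $R=\sqrt{2/\lambda}$. Since $L_t(0)=1$ for both losses, the best fixed classifier $w^\star$ satisfies $\|w^\star\|\le R$.

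> **Algorithm 2: Gradient descent with an anchored sketch**
>
> Start from $w_1=0$. In round $t$:
>
> 1. Receive $(x_t,y_t)$. From the statistics of class $-y_t$, compute $z_t$, $\ b_t=1-w_t^\top z_t$, and
> $$q_t=\frac{Bw_t+c}{N_t},\qquad\hat\sigma_t^2=\frac{w_t^\top Bw_t+s}{N_t}\qquad(\text{both zero if }N_t=0).$$
> 2. Set
> $$g_t=2(q_t-b_tz_t)\ \text{ for }\psi_S,\qquad g_t=-\frac{z_t}2+\frac{q_t-b_tz_t}{2\sqrt{b_t^2+\hat\sigma_t^2+t^{-2}}}\ \text{ for }\psi_M.$$
> 3. Apply UpdateClass$(x_t,w_t)$ to class $y_t$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\frac2{\lambda t}(\lambda w_t+g_t)$ onto the ball of radius $R$.

### 4.3 Regret Analysis

**Theorem 4 (Regret Bound for $\psi_S$).** *On every $\rho$-balanced stream, Algorithm 2 satisfies*
$$\mathrm{Regret}_T\le\frac{400(1+\ln T)}{\lambda^2}+\frac{32\,T}{\lambda^2\ell^2}.$$
*If $\ell\ge40\ell^\star$, the second term can be omitted.*

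For fixed $\lambda$ and $\rho$, a sketch of constant rank therefore gives logarithmic regret. No assumption on the spectrum or the order of the instances is needed.

**Theorem 5 (Regret Bound for $\psi_M$).** *On every $\rho$-balanced stream, Algorithm 2 satisfies*
$$\mathrm{Regret}_T\le\frac{14(1+\ln T)}\lambda+\frac{25\rho T}{\lambda\ell}.$$
*If $\ell>\min\{p,T\}$, the second term can be omitted.*

With $\rho=2$, this matches the term $T/(\lambda k)$ of Theorem 3. The next lemma converts stored numbers to bits.

**Lemma 6 (Finite Precision).** *The bounds of Theorems 4 and 5, increased by $1$, are attained by a deterministic learner with $O(p\ell\ln(2pT/\lambda))$ bits.*

**Corollary 7 (Memory for Logarithmic Regret).** *Fix $\lambda$ and a constant $C\ge401/\lambda^2$. For $\rho\ge2$, let $\mathcal M(\psi)$ be the least number of bits that permits expected regret at most $C(1+\ln T)$ on all $\rho$-balanced streams. For all sufficiently large $p$ and $T$,*
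$$\Omega\big(p\min\{p,T/\ln T\}\big)\le\mathcal M(\psi_M)\le O\big(p\min\{p,T\}\ln(pT)\big),$$
$$\Omega(p\ell^\star)\le\mathcal M(\psi_S)\le O\big(p\ell^\star\ln(pT)\big),$$
*where the last lower bound assumes $\rho\ge46^2$. The implied constants depend only on $\lambda$ and $C$.*

**Proof.** For the upper bounds, apply Lemma 6 with $\ell=\min\{p,T\}+1$ and with $\ell=\lceil40\ell^\star\rceil$.

For the first lower bound, apply Theorem 3 with $k=\lfloor c_0\min\{p,T/\ln T\}\rfloor$ and a sufficiently small constant $c_0$. For the second, apply Theorem 1 with $k=\lfloor\ell^\star/23\rfloor$, which gives regret at least $13T^{1/3}$. In both cases $k\ge1/\lambda$ for large $p$ and $T$. $\blacksquare$

## 5 Conclusion

The two second-order surrogates are functions of the same statistics, yet they need very different amounts of memory. For $\psi_M$ and $T\ge p$, the quadratic storage of OAUC-M is optimal up to logarithmic factors. For $\psi_S$, the required sketch size grows as the square root of the imbalance ratio, until it reaches order $T^{1/3}$ or $p$.

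**Future work.** Our lower bounds concern surrogate regret, which is the quantity bounded by Luo et al. (2025). They do not bound the AUC itself. The hard streams for $\psi_M$ change once, so they leave room for a linear-memory method on i.i.d. data. They do show that no such method can retain the guarantee of OAUC-M on all streams. We have also not determined whether the factor $\rho$ in Theorem 5 is necessary. That factor does not affect Corollary 7.

## Appendix

### Proof of Lemma 2

Condition on $U$ and $h_1,\dots,h_k$. A coordinate of a uniform unit vector in dimension $d$ has zero odd moments, and its $2r$-th moment is
$$\frac{(2r-1)!!}{d(d+2)\cdots(d+2r-2)}\le\frac{(2r-1)!!}{d^r}.$$
Its moment generating function is therefore at most that of $N(0,1/d)$.

Given $\xi_1,\dots,\xi_{j-1}$, the vector $\xi_j$ is uniform on the unit sphere of a subspace of dimension $p-k-j\ge p/2$. By successive conditioning, $\Xi=(\xi_1,\dots,\xi_k)$ satisfies
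$$\mathbb E\exp(\theta^\top\Xi)\le\exp(\|\theta\|^2/p)\qquad\text{for all }\theta\in\mathbb R^{kp}.$$

Let $\zeta$ be a value of $Z$ with probability $\pi_\zeta>0$, and let $\mu_\zeta=\mathbb E[\Xi\mid Z=\zeta]$. Jensen's inequality gives $\pi_\zeta\exp(\theta^\top\mu_\zeta)\le\exp(\|\theta\|^2/p)$. Taking $\theta=p\mu_\zeta/2$ yields $\|\mu_\zeta\|^2\le(4/p)\ln(1/\pi_\zeta)$. The entropy of $Z$ is at most $\mathcal M\ln2$, so
$$\sum_{j=1}^k\mathbb E\big\|\mathbb E[\xi_j\mid Z]\big\|^2=\sum_\zeta\pi_\zeta\|\mu_\zeta\|^2\le\frac{4\mathcal M\ln2}p\le\frac{3\mathcal M}p.$$
Averaging over the independent index $J$ and removing the conditioning proves the lemma. $\blacksquare$

### Two Auxiliary Lemmas

From here on, $w^\star$ may be any vector with $\|w^\star\|\le R$. Put $d_t=\|w_t-w^\star\|$ and $D^2=\sum_{t=1}^Td_t^2$.

**Lemma 8 (Inexact Gradient Descent).** *Suppose that $\|\lambda w_t+g_t\|\le G$ and $\Psi_t(w_t)-\Psi_t(w^\star)\le g_t^\top(w_t-w^\star)+\varepsilon_t$ for all $t$. Then*
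$$\sum_{t=1}^T\big(L_t(w_t)-L_t(w^\star)\big)\le\frac{G^2}\lambda(1+\ln T)+\sum_{t=1}^T\varepsilon_t-\frac\lambda4D^2.$$

**Proof.** This is the argument of Hazan et al. (2007) with a doubled step size. Projection does not increase the distance to $w^\star$, so
$$\begin{aligned}L_t(w_t)-L_t(w^\star)&\le(\lambda w_t+g_t)^\top(w_t-w^\star)-\frac\lambda2d_t^2+\varepsilon_t\\&\le\frac{\lambda t}4(d_t^2-d_{t+1}^2)+\frac{G^2}{\lambda t}-\frac\lambda2d_t^2+\varepsilon_t.\end{aligned}$$
Sum over $t$ and use $\sum_tt(d_t^2-d_{t+1}^2)\le D^2$. $\blacksquare$

In round $t$, let $\delta_i,E_i,\bar w_i$ refer to class $-y_t$. Define
$$A_t=\frac1{N_t}\sum_{i\le N_t}\delta_i\|\bar w_i-w^\star\|,\qquad Q_t=\Big(\frac1{N_t}\sum_{i\le N_t}\delta_i\|\bar w_i-w^\star\|^2\Big)^{1/2},$$
with both equal to zero if $N_t=0$.

**Lemma 9 (Error of the Anchors).** *On a $\rho$-balanced stream, with $\bar\rho=\min\{\rho,T/\ell\}$,*
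$$\sum_{t=1}^TA_t^2\le\frac{16\bar\rho D^2}{\ell^2},\qquad\sum_{t=1}^TQ_t\le4D\sqrt{\frac{\bar\rho T}\ell}.$$

**Proof.** For a nonnegative sequence $f$, let $(Hf)_n=\frac1n\sum_{i\le n}f_i$. If $f$ is nonincreasing, so is $Hf$. Hardy's inequality states that $\|Hf\|\le2\|f\|$ (Hardy et al., 1952, Theorem 326).

We also use a consequence of summation by parts. If $f\ge0$ is nonincreasing and $\sum_{i\le n}\omega_i\le C_0n$ for all $n$, then
$$\sum_{i\le n}\omega_if_i\le C_0\sum_{i\le n}f_i\qquad\text{for all }n.\tag{9}$$

Fix a class. Let $d^\downarrow$ list, in nonincreasing order, the values $d_t$ over the rounds of this class. Its $i$-th anchor is an average of the classifiers of $i$ such rounds, so $\|\bar w_i-w^\star\|\le(Hd^\downarrow)_i$. For a round $t$ of the other class with $N_t=n\ge1$, (8) and (9) give
$$A_t\le\frac{(H^2d^\downarrow)_n}\ell,\qquad Q_t^2\le\frac{\|Hd^\downarrow\|^2}{\ell n}\le\frac{4\|d^\downarrow\|^2}{\ell n}.$$

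Both quantities vanish if $n<\ell$. Call a round of the other class *active* if $N_t\ge\ell$, and let $\omega_n$ count the active rounds with $N_t=n$. The balance condition, applied at the last round counted, gives $\sum_{i\le n}\omega_i\le\rho n$. This sum is also zero for $n<\ell$, and at most $T\le Tn/\ell$ for $n\ge\ell$. It is therefore at most $\bar\rho n$. By (9) and Hardy's inequality,
$$\sum_{t\text{ active}}A_t^2\le\frac{\bar\rho}{\ell^2}\|H^2d^\downarrow\|^2\le\frac{16\bar\rho}{\ell^2}\|d^\downarrow\|^2.$$

The same count shows that the $j$-th active round has $N_t\ge j/\bar\rho$. If there are $T'$ active rounds, then
$$\sum_{t\text{ active}}Q_t\le\frac{2\|d^\downarrow\|}{\sqrt\ell}\sum_{j\le T'}\sqrt{\frac{\bar\rho}j}\le4\|d^\downarrow\|\sqrt{\frac{\bar\rho T'}\ell}.$$

Over the two classes, the values $\|d^\downarrow\|^2$ sum to $D^2$ and the values $T'$ sum to at most $T$. Adding the bounds, with the Cauchy–Schwarz inequality for the second, completes the proof. $\blacksquare$

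### Proof of Theorem 4

All classifiers and anchors have norm at most $R$, so (8) gives $\|q_t\|\le R\operatorname{tr}\Sigma_t\le R$. Since $\|z_t\|\le2$,
$$\|\lambda w_t+g_t\|\le\sqrt2+2R+4(1+2R)<20/\sqrt\lambda=:G.$$

The exact gradient is $\nabla\Psi_t(w_t)=2(\Sigma_tw_t-b_tz_t)$. By convexity, Lemma 8 applies with $\varepsilon_t=2d_t\|\Sigma_tw_t-q_t\|$. This error is zero if $N_t=0$. Otherwise, (8) gives
$$\Sigma_tw_t-q_t=\frac1{N_t}\sum_{i\le N_t}E_i(w_t-\bar w_i).\tag{10}$$
The norm of (10) is at most $2R/\ell$. Therefore
$$\varepsilon_t-\frac\lambda4d_t^2\le\frac{4R}\ell d_t-\frac\lambda4d_t^2\le\frac{32}{\lambda^2\ell^2},$$
which proves the first claim.

Now let $\ell\ge40\ell^\star$. If $\ell>\min\{p,T\}$, every $\varepsilon_t$ is zero. Otherwise $\bar\rho\ge1$, and either $\ell\ge40\sqrt\rho/\lambda$ or $\ell^3\ge40^3T/\lambda^2$. Each alternative implies $\ell\ge40\sqrt{\bar\rho}/\lambda$.

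The norm of (10) is also at most $d_t/\ell+A_t$. By the Cauchy–Schwarz inequality and Lemma 9,
$$\sum_t\varepsilon_t\le\frac{2D^2}\ell+2D\Big(\sum_tA_t^2\Big)^{1/2}\le\frac{10\sqrt{\bar\rho}}\ell D^2\le\frac\lambda4D^2.$$
The negative term in Lemma 8 thus absorbs the whole sketching error. $\blacksquare$

### Proof of Theorem 5

Fix $t$ and define the affine map
$$V(w)=\Big(1-w^\top z_t,\ \ \frac1t,\ \ \frac{B^{1/2}w}{\sqrt{N_t}},\ \ \Big(\frac{E_i^{1/2}w}{\sqrt{N_t}}\Big)_{i\le N_t}\Big),$$
omitting the matrix blocks if $N_t=0$. By (8),
$$\|V(w)\|^2=(1-w^\top z_t)^2+t^{-2}+w^\top\Sigma_tw.$$

Obtain $\hat V$ from $V(w_t)$ by replacing each $E_i^{1/2}w_t$ with $E_i^{1/2}\bar w_i$. Then $\|\hat V\|^2=b_t^2+t^{-2}+\hat\sigma_t^2$. With $\theta=\hat V/\|\hat V\|$, the affine function
$$\Phi(w)=\frac12(1-w^\top z_t)+\frac12\theta^\top V(w)$$
has gradient exactly $g_t$. The linear part of $V$ has norm at most $\sqrt{\|z_t\|^2+\|\Sigma_t\|}\le\sqrt5$. Hence
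$$\|\lambda w_t+g_t\|\le\sqrt2+1+\sqrt5/2<3.6=:G.$$

Because $\|\theta\|=1$, we have $\Phi(w^\star)\le\Psi_t(w^\star)+1/(2t)$. Because $\theta^\top\hat V=\|\hat V\|$, we have $\|V(w_t)\|-\theta^\top V(w_t)\le2\|V(w_t)-\hat V\|$. Using (8) and the triangle inequality,
$$\Psi_t(w_t)-\Phi(w_t)\le\|V(w_t)-\hat V\|\le\Big(\frac1{N_t}\sum_{i\le N_t}\delta_i\|w_t-\bar w_i\|^2\Big)^{1/2}\le\frac{d_t}{\sqrt\ell}+Q_t.$$

Lemma 8 therefore applies with $\varepsilon_t=1/(2t)+d_t/\sqrt\ell+Q_t$. By Lemma 9,
$$\sum_t\varepsilon_t-\frac\lambda4D^2\le\frac{1+\ln T}2+5D\sqrt{\frac{\rho T}\ell}-\frac\lambda4D^2\le\frac{1+\ln T}2+\frac{25\rho T}{\lambda\ell}.$$
The bound follows because $G^2+\lambda/2\le14$. If $\ell>\min\{p,T\}$, then $\hat V=V(w_t)$ and we may take $\varepsilon_t=1/(2t)$. $\blacksquare$

### Proof of Lemma 6

Run Algorithm 2 with sketch size $2\ell$. Store $B$ as $FF^\top$, where $F$ has $\operatorname{rank}B$ columns. After each round, round every stored real number toward zero to a multiple of $\eta$. Let $P=2pT/\lambda$, and write $\approx$ for equality up to an error $\eta P^{O(1)}$.

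Rounding keeps the means in the unit ball, and the classifiers and anchors in the ball of radius $R$. It preserves $s\ge0$ and $B\succeq0$, and it increases neither the rank nor the trace of $B$. All stored numbers are bounded by $P^{O(1)}$.

Let $E_i$ and $\delta_i$ be the values in the rounded run, and let $\bar w_i$ be the exact averages of its classifiers. Means and anchors are updated by convex combinations, while $B+\sum_iE_i$, $c$ and $s$ are running sums. Rounding errors in these quantities thus add without amplification. So the stored means and anchors are $\approx$ their exact values, and
$$c\approx\sum_iE_i\bar w_i,\qquad s\approx\sum_i\bar w_i^\top E_i\bar w_i,\qquad\Sigma_t':=\frac1{N_t}\Big(B+\sum_iE_i\Big)\approx\Sigma_t.$$
For small $\eta$, taking traces gives $2\ell\sum_{i\le n}\delta_i\le2n$. Hence (8) holds with parameter $\ell$ and with $\Sigma_t'$ in place of $\Sigma_t$.

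Apply the preceding proofs to the losses defined by $\Sigma_t'$. The square root in Algorithm 2 is at least $1/T$, so the computed $g_t$ is $\approx$ the vector analyzed there. Rounding $w_{t+1}$ changes $d_{t+1}^2$ by an amount $\approx0$. Both choices of $G$ have enough slack to cover $\operatorname{tr}\Sigma_t'\le1+\eta P^{O(1)}$. The regret bounds therefore hold for these losses, against every comparator in the ball, with additional error $\eta P^{O(1)}$.

Replacing $\Sigma_t'$ by $\Sigma_t$ changes either loss on the ball by at most $\sqrt\eta\,P^{O(1)}$. Taking $\eta=P^{-C_1}$ for a large absolute constant $C_1$ makes the total additional error at most $1$. Each of the $O(p\ell)$ stored numbers then needs $O(\ln P)$ bits. $\blacksquare$
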